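\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theo}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\overline{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\allowdisplaybreaks

\begin{document}

\title{1-bit Matrix Completion:\\
Fast Rates in Polynomial Time under Arbitrary Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the prediction of an $m_1\times m_2$ low-rank sign matrix from $n$
noisy entries whose positions follow an arbitrary, unknown distribution.
Cottet and Alquier bounded the risk of a variational estimator by more than
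twice the Bayes risk, plus a term of order $1/n$ up to a logarithm. Later
bounds of this order on the excess risk require either nearly uniform sampling
or the solution of a non-convex problem. We remove both requirements when the
rank is bounded and the labels are flipped at random, with unknown
probabilities that may depend on the true sign. For every $\delta>0$, our
estimator runs in polynomial time and has excess risk of order
$[(m_1+m_2)^{1+\delta}+\log n]/n$, which is nearly minimax. The rate previously
available in polynomial time was $\sqrt{(m_1+m_2)/n}$. For arbitrary rank and
noise, the same estimator satisfies a stronger form of the inequality of Cottet
and Alquier, without their margin assumption.
\end{abstract}

\section{Introduction}

In 1-bit matrix completion, one observes noisy binary entries of a large matrix
and wants to predict the other ones. The first results were about the
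estimation of a low-rank parameter in a generalized linear
model~\cite{Cai,Dav}. Cottet and Alquier~\cite{CA} treated the question as a
classification problem, with no condition on the distribution of the observed
positions. Let $R$ be the misclassification risk, $\Rb$ its minimum, $M^B$ the
Bayes sign matrix and $m=m_1+m_2$. Their main result (Theorem~2 of the arXiv
version) is that, under a margin assumption and for $s\in(0,1)$, a variational
approximation $\widetilde\rho_\lambda$ of a pseudo-posterior satisfies
\begin{equation}\label{eq:CA}
\int R\,d\widetilde\rho_\lambda\le 2(1+3s)\Rb+\mathcal C\,
\frac{\rank(M^B)\,m\,[\log n+\ell^2(M^B)]+\log(1/\epsilon)}{n}
\end{equation}
with probability $1-2\epsilon$. Here $\ell(M^B)$ bounds the entries of a
factorization of $M^B$, and $\mathcal C$ depends on $s$, the margin and the
prior. This result has two limitations. In the presence of noise, it does not
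show that the risk tends to $\Rb$. Moreover, $\widetilde\rho_\lambda$ is the
global minimizer of a non-convex criterion.

Subsequent works removed the first limitation. Alquier, Cottet and
Lecu\'e~\cite{ACL} obtained an excess risk of order $\rank(M^B)m\log(m)/n$ for
a convex program (see~\cite{AK} for a version without the logarithm), but the
sampling has to be nearly uniform. Mai~\cite{Mai} obtained a similar rate for
the variational approximation under a Bernstein-type condition on the
parameters, with no guarantee on its computation. An exhaustive search over
low-rank sign matrices also reaches this rate, up to a logarithm, for any
sampling distribution~\cite{MN,SAJ}.

For polynomial-time methods and arbitrary sampling, the best general bounds we
know of come from online learning~\cite{Chr,HKS,Liu}. They are of order
$\rank(M^B)m/n$ without noise, but only $\sqrt{\rank(M^B)m/n}$ when a fixed
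proportion of the labels is flipped. These methods use the rank through the
existence of a large-margin representation, and for general large-margin
classifiers there is evidence that efficient algorithms cannot reach the rate
$1/n$ under random flips~\cite{DDK}. The result closest to ours concerns rank
one, where each observation is a noisy parity of two signs. Guruswami, Hsieh,
Kothari and Manohar~\cite{GHKM} identify the flipped parities on most edges of
an arbitrary graph of polylogarithmic average degree. Their argument uses the
parity structure.

Here, we prove that the rate $m^{1+\delta}/n$ can be reached in polynomial time
for every fixed rank and every sampling distribution, under random flips. Thus
an excess risk $\varepsilon$ costs about $m^{1+\delta}/\varepsilon$
observations instead of $m/\varepsilon^2$. Our estimator is not the variational
one. It improves a prediction step by step, by finding sets of entries on which
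the mistakes are unusually frequent or unusually rare. The difficulty is that,
below the rate $\sqrt{m/n}$, the mistakes can be smaller than the noise in
spectral norm. We locate them with a random walk on the graph of the observed
positions. The walk is weighted by the unknown numbers of mistakes in the rows
and columns. These weights cannot be estimated accurately one by one, but the
long-time transition kernel of the walk can.

Section~\ref{sec:not} contains the notations and the main technical tool. The
risk bounds are stated in Section~\ref{sec:pac} and the estimator is described
in Section~\ref{sec:algo}. Section~\ref{sec:disc} discusses what is left open,
and all the proofs are gathered in Section~\ref{sec:proofs}.

\section{Notations}\label{sec:not}

We write $[k]=\{1,\dots,k\}$, $\|K\|_{\max}=\max_{i,j}|K_{ij}|$ and
$\sign(0)=1$. A sign matrix has entries in $\{-1,1\}$. Running times count
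operations on real numbers and random draws. Convex programs only need to be
solved to inverse-polynomial accuracy.

\subsection{The classification problem}

The data are $n\ge2$ independent copies $(X_k,Y_k)$ of a pair $(X,Y)$ with
values in $\mathcal X\times\{-1,1\}$, where $\mathcal X=[m_1]\times[m_2]$. The
law $\mu$ of $X$ is unknown and arbitrary. Let $\eta(x)=\E(Y|X=x)$, and let
$M^B$ be any sign matrix such that $M^B_x\eta(x)=|\eta(x)|$ on the support of
$\mu$. For a sign matrix $M$, put $R(M)=\mathbb P(Y\ne M_X)$. Then
$\Rb=R(M^B)$ and
\begin{equation}\label{eq:excess}
R(M)-\Rb=\E\big[|\eta(X)|\,\one(M_X\ne M^B_X)\big].
\end{equation}

\begin{definition}
The noise is a switch noise of level $h\in(0,1]$ if there are
$h_+,h_-\in[h,1]$ such that, on the support of $\mu$, $\eta(x)=h_+$ when
$M^B_x=1$ and $\eta(x)=-h_-$ when $M^B_x=-1$.
\end{definition}

This is also called class-conditional random classification noise. It implies
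the margin assumption of~\cite{CA} with constant $1/h$. It holds whenever
$\mathbb P(Y=1|X=x)=f(M^B_x)$ for an unknown link with $f(-1)<1/2<f(1)$. In
particular, it holds in the three simulation settings of type A in~\cite{CA}.

\subsection{Sets of large discrepancy}

A set $E\subset\mathcal X$ is identified with a bipartite graph on the $m$ rows
and columns, and $|E|$ is its number of edges. A rectangle is a product
$A\times B\subset\mathcal X$. A row of a matrix of rank $r$ is determined by
its entries in $r$ suitable columns. So a sign matrix $M$ of rank at most $r$
has at most $2^r$ distinct rows, and each of the sets $\{M=1\}$ and $\{M=-1\}$
is a union of $2^r$ rectangles.

\begin{definition}
Let $S\subset E$ and $p\in(0,1/2]$. The discrepancy of $F\subset E$ is
\[
\Delta(F)=|S\cap F|-p|F|.
\]
A view of $S$ with variance $\sigma^2$ is a family of independent variables
$\mathcal N(\one_S(x),\sigma^2)$, $x\in E$.
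\end{definition}

\begin{proposition}\label{prop:disc}
Fix an integer $q\ge1$ and $\nu\in(0,1)$. There are constants $J,m_0$ and an
algorithm with the following property. Let $m\ge m_0$, let $S$ be the
intersection of $E$ with a union of $q$ rectangles, and let $\sigma\ge1$ and
$p\in(0,1/2]$ satisfy $p|E|\ge\sigma^2m^{1+\nu}$. Given $E,p,\sigma$ and $J$
independent views of $S$ with variance $\sigma^2$, the algorithm returns at
most $J$ subsets of $E$. With probability at least $1-m^{-4}$, one of them
satisfies
\[
|\Delta(F)|\ge m^{-\nu}p|E|.
\]
The running time is at most $\mathcal C_{q,\nu}m^c$, with $c$ absolute.
\end{proposition}

The important feature is that the condition is on $p|E|$. A direct use of the
cut norm, which compares a signal $p|E|$ with a noise $\sigma\sqrt{m|E|}$,
would require $p^2|E|\gtrsim\sigma^2m$. This is the difference between the fast
and the slow rate.

\section{PAC analysis of the estimator}\label{sec:pac}

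\subsection{Bound on the Observed Entries}\label{sec:obs}

We begin with a fixed set of positions and Gaussian noise.

\begin{theo}\label{th:denoise}
Fix $r\ge1$ and $\delta\in(0,1)$. Let $E\subset\mathcal X$ be arbitrary, let
$M$ be a sign matrix of rank at most $r$, and let
$Z_x\sim\mathcal N(M_x,\sigma^2)$, $x\in E$, be independent, with $\sigma\ge1$
known. The output $\widetilde M$ of Algorithm~\ref{algo} satisfies
\[
\E\,\big|\{x\in E:\widetilde M_x\ne M_x\}\big|\le
\mathcal C_{r,\delta}\,\sigma^2m^{1+\delta}.
\]
The running time is at most $\mathcal C_{r,\delta}m^c$, with $c$ absolute.
\end{theo}

Neither the size nor the shape of $E$ appears in this bound.

\subsection{Theoretical Bound}\label{sec:theo}

The following theorem is our main result.

\begin{theo}\label{th:main}
Fix $r\ge1$, $\delta\in(0,1)$ and $\epsilon\in(0,1/2)$. The randomized
estimator $\widehat M$ of Section~\ref{sec:algo} depends only on these numbers,
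the dimensions and the data. It is computed in time
$\mathcal C_{r,\delta}(n+m)^c$, with $c$ absolute. For every sampling
distribution $\mu$, the following holds.
\begin{itemize}
\item[(a)] If $\rank(M^B)\le r$ and the noise is a switch noise of level $h$,
then with probability at least $1-\epsilon$,
\[
R(\widehat M)\le\Rb+\mathcal C_{r,\delta}\,
\frac{m^{1+\delta}\log(1/\epsilon)+\log n}{nh}.
\]
\item[(b)] Whatever the rank and the noise, for each $s\in(0,1)$, with
probability at least $1-\epsilon$,
\[
R(\widehat M)\le(1+s)\Rb+\mathcal C\,
\frac{\rank(M^B)\,m+\log(n/\epsilon)}{sn},
\]
where $\mathcal C$ is absolute.
\end{itemize}
\end{theo}

Up to the factor $m^\delta$ and the logarithmic terms, the dependence of (a) on
$m$, $n$ and $h$ is optimal, even with unlimited computation. This follows from
a classical construction (see~\cite{MN}), which we adapt to switch noise.

\begin{proposition}\label{prop:lower}
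Assume that $m_1\ge m_2$ and $nh^2\ge m_1$. For any estimator $\widehat M$,
there is a distribution with $\rank(M^B)=1$ and a switch noise of level $h$
such that $\E R(\widehat M)-\Rb\ge(m_1-1)/(32nh)$.
\end{proposition}

\begin{rmk}
Part (a) is the new result. Part (b) is an online-to-batch conversion of the
log-determinant method of~\cite{Chr,Liu}, and we claim no new idea for it. It
ensures that a single polynomial-time estimator improves on~\eqref{eq:CA} in
all the cases covered by~\cite{CA}: the leading constant is $1+s$, the factor
$\log n+\ell^2(M^B)$ disappears, and no margin assumption is needed.
\end{rmk}

\section{Algorithm}\label{sec:algo}

\subsection{General Algorithm}\label{sec:general}

The first $n_1=\lfloor n/2\rfloor$ observations are used to build two families
of sign matrices. The estimator $\widehat M$ is the candidate that makes the
fewest errors on the other observations.

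\paragraph{Cleaning a sample.}
This subroutine takes a sample and a number $g\in(0,1/2]$, and returns a sign
at each observed position. For $l\ge0$, let $E_l$ be the set of positions
observed at least $3^l$ and fewer than $3^{l+1}$ times. For $x\in E_l$, let
$\overline Y_x$ be the majority of $3^l$ of its labels, chosen at random
without replacement. If $g^23^l\notin[m^{-2},8\log m]$, return
$\overline Y_x$. Otherwise, let $b_l$ be the mean of the majority of $3^l$
independent signs of mean $g$, and $\sigma_l=4\sqrt{\log m}/b_l$. Draw $|Z_x|$
as the absolute value of a $\mathcal N(1,\sigma_l^2)$ variable, then draw the
sign of $Z_x$ with conditional mean
\begin{equation}\label{eq:gauss}
\overline Y_x\min\big\{1,\tanh(|Z_x|/\sigma_l^2)/b_l\big\}.
\end{equation}
Return the output of Algorithm~\ref{algo} on $E_l$, with parameters $r$,
$\delta/2$ and $\sigma_l$. Such transformations of binary variables into nearly
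Gaussian ones are common in average-case reductions~\cite{BBH}.

\paragraph{First family.}
Form $\lceil\log_2(2/\epsilon)\rceil$ disjoint blocks of equal, maximal size
among the $n_1$ observations. If the blocks are empty, so is the family. There
is one candidate for each block and each pair
$(a_+,a_-)\in\{\frac1{4n},\frac2{4n},\dots,1\}^2$. Put $g=(a_++a_-)/4$ and
replace each label $Y$ of the block by a random sign with conditional mean
\begin{equation}\label{eq:sym}
Y/2-(a_+-a_-)/4.
\end{equation}
To get the entry $x$ of the candidate, add to the block an observation at $x$
with a uniform random label, clean the resulting sample, and read the sign
returned at $x$.

\paragraph{Second family.}
There is one candidate for each $\varrho\in[m]$ and each
$\tau\in\{\frac1{4l}:l\in[n]\}$. Let $\mathcal W$ be the set of positive
semidefinite $m\times m$ matrices $W$ with diagonal entries at most $1$ and
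$\sqrt\varrho\,|W_x|\le1$ for $x\in\mathcal X$. Here $\mathcal X$ indexes the
off-diagonal $m_1\times m_2$ block. Put
$u_k(W)=(1-Y_k\sqrt\varrho\,W_{X_k})/2$ and, successively for $k\le n_1$,
\[
W_k=\arg\min_{W\in\mathcal W}\Big\{\sum_{l<k:\ u_l(W_l)>\tau}u_l(W)
-\frac\varrho\tau\log\det(I+W)\Big\}.
\]
Let $f_k(x)$ be $\sqrt\varrho\,(W_k)_x/(1-2\tau)$, truncated to $[-1,1]$. The
candidate is the sign of the average $\overline f$ of the $f_k$'s.

\subsection{Denoising by Boosting}

Algorithm~\ref{algo} decreases the logistic loss of a score $\Phi$ with respect
to the unobserved signs. It treats each level set of $\Phi$ separately, as do
the noise-tolerant boosting methods based on branching programs~\cite{KS}. Let
$q=2^r$ and $\nu=\delta/6$, let $J$ be given by Proposition~\ref{prop:disc},
and put
\[
\gamma=\frac{m^{-\nu}}4,\quad T=\Big\lceil\frac{\log^3m}{\gamma^2}\Big\rceil,
\quad\bar\sigma^2=\frac{T(J+1)\sigma^2}4,\quad
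\Theta=\bar\sigma^2m^{1+2\nu},\quad\kappa=\bar\sigma m^{1+\nu/10}.
\]
We first make $T(J+1)$ independent copies of the data. If
$\xi_1,\dots,\xi_{T(J+1)}$ are independent standard Gaussian variables with
average $\bar\xi$, the variables $Z_x^{(k)}=Z_x+2\bar\sigma(\xi_k-\bar\xi)$ are
independent and $\mathcal N(M_x,4\bar\sigma^2)$. Doing this independently for
each $x$, we see that $(1\pm Z^{(k)})/2$ is a view of $E\cap\{M=\pm1\}$ with
variance $\bar\sigma^2$. Each round uses $J+1$ new copies.

\begin{algorithm}[ht]
\caption{Denoising on an arbitrary set $E$}\label{algo}
\begin{algorithmic}
\STATE $\Phi\leftarrow0$ on $E$
\FOR{$T$ rounds}
\FOR{each non-empty level set $E_y=\{\Phi=y\}$, simultaneously}
\STATE let $\Delta$ refer to $p_y=1/(1+e^{|y|})$ and to the unknown set
$S_y=E_y\cap\{M\ne\sign y\}$
\STATE list $E_y$ and, if $p_y|E_y|\ge\Theta$, the sets given by
Proposition~\ref{prop:disc}
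\STATE estimate $\Delta(F)$ by the sum $\widehat\Delta(F)$ over $F$ of a new
view minus $p_y$
\STATE let $F_y$ maximize $|\widehat\Delta|$ in the list
\IF{$|\widehat\Delta(F_y)|\ge2\gamma p_y|E_y|+2\kappa$}
\STATE $\Phi\leftarrow\Phi-\gamma\sign(y)\sign(\widehat\Delta(F_y))$ on $F_y$
\ENDIF
\ENDFOR
\ENDFOR
\RETURN $\widetilde M=\sign\Phi$
\end{algorithmic}
\end{algorithm}

\section{Discussion}\label{sec:disc}

For a bounded rank and a switch noise, the constraint of polynomial time costs
at most a factor $m^\delta$ and logarithmic terms, whatever the sampling
distribution. The result is of a theoretical nature: the exponent of the
running time is absolute, but $\mathcal C_{r,\delta}$ grows extremely fast with
$r$ and $1/\delta$.

Switch noise is more restrictive than the margin assumption of~\cite{CA}. We
use it to obtain unbiased views of the set of mistakes. Under the margin
assumption alone, or for a large rank, we only prove part (b) of
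Theorem~\ref{th:main}. We leave open whether the fast rate can be reached in
polynomial time in these cases.

\section{Proofs}\label{sec:proofs}

In Subsections~\ref{sec:p1} and~\ref{sec:p2}, the words ``constant'' and
``bounded'', and the letters $c,C$, refer to positive numbers that depend only
on $q$ and $\nu$. We assume that $m$ is larger than such a constant. An event
holds with overwhelming probability (w.o.p.) if it fails with probability
smaller than any fixed power of $1/m$, for $m$ large. We will intersect
polynomially many such events.

A polynomial $\zeta$ of degree $d$ in Gaussian variables satisfies
$\|\zeta\|_b\le(b-1)^{d/2}\|\zeta\|_2$ for $b\ge2$ (\cite{Jan}, Theorem~5.10).
By Markov's inequality, when $d$ is bounded,
\begin{equation}\label{eq:hyper}
|\zeta|\le m^{\nu/10}(\E\zeta^2)^{1/2}\quad\text{w.o.p.}
\end{equation}
This is always applied to new views, conditionally on the previous ones.

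\subsection{Proof of Proposition~\ref{prop:disc} from
Section~\ref{sec:not}}\label{sec:p1}

We fix the constants
\[
b_0=2304q,\quad k_2=50b_0,\quad k_1=b_0k_2,\quad k=k_1+k_2,\quad
\theta=(b_0k_1)^{-1/2},\quad p_0=(\theta/96)^2,
\]
and put $\alpha=\nu/(10k)$ and $\beta=m^{\alpha\nu/18}$. The main work is in
the following lemma.

\begin{lemma}\label{le:step}
Let $p\le p_0$. Let $G\subset E$ satisfy $p|G|\ge\sigma^2m^{1+\nu/2}$, and
assume that its connected components have at most $U\le m^2$ edges each. From a
bounded number of views, one can compute three subsets of $G$ and a graph
$G'\subset G$ such that, w.o.p., at least one of the following holds:
\begin{itemize}
\item[(i)] one of the three subsets satisfies $|\Delta(F)|\ge m^{-\nu/2}p|G|$;
\item[(ii)] $|G'|\ge|G|/\beta^3$, and the components of $G'$ have at most
$Um^{-\alpha}$ edges each.
\end{itemize}
\end{lemma}

Step 3 of the proof follows the idea of Arora, Barak and Steurer~\cite{ABS}
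that large return probabilities reveal small sets which retain many edges.
Step 4 is a smooth version of the container argument of Kleitman and
Winston~\cite{KW}.

\begin{proof}
\emph{Step 1: the walk.} Let $D=|G|/(2m)$. The hypothesis gives
\begin{equation}\label{eq:D}
D\ge1,\qquad\frac\sigma{pD}\le\frac{\sigma^2}{pD}\le2m^{-\nu/2}.
\end{equation}
Repeatedly delete the vertices of degree smaller than $D$. The remaining graph
$G_1$ has vertex set $V$, degrees $d_v\ge D$, and $|G_1|\ge|G|/2$. Each of its
components has at least $D^2$ edges. Our first subset is $G_1$. Put $N=p|G_1|$.
We may assume that $|S\cap G_1|\le2N$, since (i) holds otherwise. Define
\[
w_v=pd_v+|\{e\in S\cap G_1:e\ni v\}|,\qquad
\rho_v=\sum_{v':\,vv'\in G_1}\frac{w_{v'}}{pd_vd_{v'}},
\]
and write $w(P)=\sum_{v\in P}w_v$. Then $w(V)\le6N$ and
$\sum_vd_v\rho_v=w(V)/p\le6|G_1|$.

Summing a view over the edges at $v$ gives an estimate
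$\widetilde w_v=w_v+\zeta_v$, with $\zeta_v\sim\mathcal N(0,\sigma^2d_v)$. The
$\zeta_v$'s are independent on each side of the bipartite graph. So the plug-in
estimate $\widetilde\rho_v$ is unbiased, with variance at most
$\sigma^2/(pD)^2$. By~\eqref{eq:hyper} and~\eqref{eq:D}, w.o.p., for all $v$,
\[
|\zeta_v|\le\theta\sqrt p\,d_v/2,\qquad|\widetilde\rho_v-\rho_v|\le1.
\]
Delete the edges at every vertex such that
$\widetilde w_v>\theta\sqrt p\,d_v$ or $\widetilde\rho_v>49$. The total degree
of the vertices of the first kind is at most
$12N/(\theta\sqrt p)\le|G_1|/8$. That of the second kind is at most
$6|G_1|/48$. The remaining graph $\Gamma_0$ has at least $3|G_1|/4$ edges, and
their endpoints satisfy $w_v\le2\theta\sqrt p\,d_v$ and $\rho_v\le50$.

From now on, $d_v$ and $w_v$ are fixed. For $\Gamma\subset\Gamma_0$, define the
$V\times V$ matrices
\[
K_1(v,v')=\frac{\one(vv'\in\Gamma)}{50pd_vd_{v'}},\qquad
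W=\mathrm{diag}(w),\qquad K_t=K_1(WK_1)^{t-1},\qquad Q=K_1W.
\]
The matrix $K_t$ is symmetric, and it is positive semidefinite for even $t$.
Its entries are non-negative and non-decreasing in $\Gamma$. As $\rho_v\le50$,
the rows of $Q$ sum to at most one. Hence
\begin{equation}\label{eq:markov}
\sum_zK_t(v,z)w_z\le1,\qquad
\|K_{t+1}\|_{\max}\le\|K_t\|_{\max}\le\Lambda_0:=\frac1{pD^2}.
\end{equation}
The bounds on $w_v$ also give
\begin{equation}\label{eq:edge}
p/50\le w_iw_jK_1(i,j)\le\theta^2\qquad\text{for }(i,j)\in\Gamma.
\end{equation}

\emph{Step 2: estimation of the kernel.} Let $l_0=\lceil1+2/\nu\rceil$. Assume
that $\|K_u\|_{\max}\le\Lambda$, where $\Lambda\ge\Lambda_0/m^2$, and let
$t\ge l_0u$ be bounded. Define $\widetilde K_t$ by replacing the $t-1$ factors
$W$ in $K_t$ by their estimates from $t-1$ new views. We claim that
\begin{equation}\label{eq:est}
\|\widetilde K_t-K_t\|_{\max}\le m^{-\nu/3}\Lambda\quad\text{w.o.p.}
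\end{equation}
Expand the product. The entry $(v,z)$ of $\widetilde K_t-K_t$ is the sum, over
the decompositions $t=t_0+\dots+t_b$ in positive integers with $b\ge1$, of
\[
\sum_{v_1,\dots,v_b}K_{t_0}(v,v_1)\,\zeta^{(1)}_{v_1}\,K_{t_1}(v_1,v_2)\cdots
\zeta^{(b)}_{v_b}\,K_{t_b}(v_b,z),
\]
where the $\zeta^{(l)}$'s come from distinct views. In the non-zero terms, the
side of each $v_l$ is determined by parity. So these terms are orthogonal in
$L^2$. Since $\E\zeta_v^2\le\sigma^2w_v/p$, the second moment of the last
display is at most
\[
(\sigma^2/p)^b\,K_t(v,z)\prod_{l=0}^b\|K_{t_l}\|_{\max}.
\]
We have $K_t(v,z)\le\Lambda$ and, by~\eqref{eq:D},
$\sigma^2\Lambda_0/p\le4m^{-\nu}$. If some $t_l\ge u$, the second moment is
therefore at most $(4m^{-\nu})^b\Lambda^2$. Otherwise $b\ge l_0$, and it is at
most $(4m^{-\nu})^{l_0}\Lambda_0\Lambda\le Cm^{-\nu}\Lambda^2$. The number of
decompositions is bounded, so~\eqref{eq:hyper} gives~\eqref{eq:est}.

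\emph{Step 3: small components or a flat kernel.} Put
\[
\Lambda_*=\frac{m^{2\alpha}}{pU}\ge\frac{\Lambda_0}{m^2},\qquad
\Lambda_a=\Lambda_0\beta^{-a}.
\]
Let $a_*$ be the first $a\ge0$ such that $\Lambda_a\le\Lambda_*$. It is
bounded. For $a\le a_*$, we construct graphs $\Gamma_a$ and bounded integers
$u_a$ such that the kernel of $\Gamma_a$ satisfies
$\|K_{u_a}\|_{\max}\le\Lambda_a$. We start with $u_0=1$.

Let $a<a_*$, $t=l_0u_a$ and $\lambda=\Lambda_{a+1}$. By~\eqref{eq:est}, we can
estimate the kernels $K_t$, $K_{t+1}$ and $K_{2t+1}$ of $\Gamma_a$ within
$\lambda/32$. Put
\[
H_a=\{(i,j)\in\Gamma_a:\widetilde K_{2t+1}(i,j)\ge3\lambda/4\},\qquad
\Gamma_{a+1}=\Gamma_a\setminus H_a.
\]
Then $K_{2t+1}\ge\lambda/2$ on $H_a$ and $K_{2t+1}\le\lambda$ on
$\Gamma_{a+1}$. By monotonicity and~\eqref{eq:markov}, the kernel $K'$ of
$\Gamma_{a+1}$ satisfies
\[
K'_{2t+2}(v,v)=\sum_{v'}K'_1(v,v')w_{v'}K'_{2t+1}(v',v)\le\lambda.
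\]
As $K'_{2t+2}$ is positive semidefinite, all its entries are at most $\lambda$.
We can take $u_{a+1}=2t+2$.

We now show that (ii) can be achieved if $\sum_{a<a_*}|H_a|\ge|G_1|/4$. Choose
$a$ such that $|H_a|\ge|G|/(8a_*)$. With the corresponding notations, let
\[
V_z=\big\{v:\max\{\widetilde K_t(v,z),\widetilde K_{t+1}(v,z)\}
\ge\lambda/16\big\}.
\]
If $v\in V_z$, then $K_t(v,z)+K_{t+1}(v,z)\ge\lambda/32$.
So~\eqref{eq:markov} gives
\begin{equation}\label{eq:ball1}
w(V_z)\le64/\lambda,\qquad w(\{z:v\in V_z\})\le64/\lambda.
\end{equation}
For $(i,j)\in H_a$, we have $\sum_zK_t(i,z)w_zK_{t+1}(j,z)\ge\lambda/2$. The
$z$'s for which one of the two kernels is smaller than $\lambda/8$ contribute
at most $\lambda/4$ in total. For each other $z$, both $i$ and $j$ are in
$V_z$, and the contribution is at most $\beta^2\lambda^2w_z$. Therefore
\begin{equation}\label{eq:ball2}
w(\{z:i,j\in V_z\})\ge1/(4\beta^2\lambda).
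\end{equation}
Let $H\subset H_a$ be non-empty, and sum~\eqref{eq:ball1} and~\eqref{eq:ball2}
over its edges. We find a $z$ such that $H$ meets $V_z$ and, among the edges of
$H$ that meet $V_z$, a proportion at least $1/(512\beta^2)$ is inside $V_z$.
Such a $z$ can be found by inspection, without knowing $w$. Starting from
$H=H_a$, put these inner edges in $G'$, remove from $H$ all the edges that meet
$V_z$, and repeat until $H$ is empty. Then
$|G'|\ge|H_a|/(512\beta^2)\ge|G|/\beta^3$. Each component of $G'$ lies in some
$V_z$, so its number of edges is at most
\[
\frac{w(V_z)}p\le\frac{64\beta}{p\Lambda_*}=64\beta Um^{-2\alpha}
\le Um^{-\alpha}.
\]
This is (ii).

In the rest of the proof, we can thus assume that $\Gamma=\Gamma_{a_*}$ has at
least $|G_1|/2$ edges, and we prove (i). All the kernels now refer to $\Gamma$.
We put $t=2l_0u_{a_*}$, so that $\|K_t\|_{\max}\le\Lambda_*$.

\emph{Step 4: a polynomial test.} For the vertex set $P$ of a component of
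$G_1$, let $N_P$ be $p$ times the number of edges of this component, and let
$\Gamma_P$ be the part of $\Gamma$ inside $P$. Note that $N_P\le w(P)$ and
$pD^2\le N_P\le pU$. Call $P$ good if
\[
p|\Gamma_P|\ge N_P/4\qquad\text{and}\qquad w(P)\le48N_P.
\]
The sum of $N_P$ over the components that satisfy the first condition is at
least $N/2-N/4$. Over those that violate the second one, it is at most $6N/48$.
So
\begin{equation}\label{eq:good}
\sum_{P\text{ good}}N_P\ge N/8.
\end{equation}
Fix a good $P$. For functions on $P$, define
\[
\langle f,g\rangle=\frac1{w(P)}\sum_{v\in P}w_vf(v)g(v),\qquad
\mathcal B(f,g)=\frac1{w(P)}\sum_{(i,j)\in\Gamma_P}
\big(\one_S(i,j)-p\big)f(i)g(j).
\]
The operator $Q$ is self-adjoint for this inner product. We claim that there
are $y,y':P\to[0,1]$ and integers $0\le a\le k_1$, $0\le b\le k_2$ such that
\begin{equation}\label{eq:mono}
\big|\mathcal B\big((Qy)^a,(Qy')^b\big)\big|\ge c,
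\end{equation}
where the powers are pointwise. If $|S\cap\Gamma_P|<N_P/8$, then
$\mathcal B(1,1)\le-1/384$ and we take $a=b=0$. Otherwise, one of the $q$
rectangles, whose restriction to $P$ we denote by $A\times B$, contains at
least $N_P/(8q)\ge6w(P)/b_0$ edges of $\Gamma_P$. \emph{All} the edges of
$\Gamma_P$ in this rectangle belong to $S$, so there are at most $w(P)$ of
them. By~\eqref{eq:edge}, $\langle\one_A,Q\one_B\rangle\le\theta^2$. Put
\[
f=(1-Q\one_B)^{k_1},\qquad g=(1-Qf)^{k_2}.
\]
These functions take values in $[0,1]$. As $x(1-x)^l\le1/l$ on $[0,1]$,
\[
\langle\one_B,Qf\rangle=\langle Q\one_B,f\rangle\le1/k_1,\qquad
\langle g,Qf\rangle\le1/k_2.
\]
On the one hand, \eqref{eq:edge} gives
\[
\frac p{w(P)}\sum_{(i,j)\in\Gamma_P}f(i)g(j)\le50\langle g,Qf\rangle
\le\frac1{b_0}.
\]
On the other hand, $f(i)g(j)\ge1-k_1Q\one_B(i)-k_2Qf(j)$. Sum this over the
edges of $\Gamma_P$ in $A\times B$. At most $w_v$ of them contain a given
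vertex $v$, so
\[
\frac1{w(P)}\sum_{(i,j)\in S\cap\Gamma_P}f(i)g(j)\ge
\frac6{b_0}-k_1\theta^2-\frac{k_2}{k_1}=\frac4{b_0}.
\]
Thus $\mathcal B(f,g)\ge3/b_0$. Expanding the two powers
gives~\eqref{eq:mono}, with $y=\one_B$, $y'=f$ and $c=3\cdot2^{-k}/b_0$.

\emph{Step 5: a short list of tests.} The expression in~\eqref{eq:mono} is
multilinear in its $a+b$ factors. We replace them one at a time. When all the
factors but one are fixed and bounded by $1$, it is of the form
$\langle\chi,\cdot\rangle$ in the remaining factor, with
$\|\chi\|_\infty\le1$. Indeed,
\begin{equation}\label{eq:mass}
\sum_{e\in\Gamma_P:\,e\ni v}|\one_S(e)-p|\le w_v.
\end{equation}
If $|\langle\chi,Qy\rangle|\ge c$ and $\|y\|_\infty\le1$, then
$\langle\chi,Q^2\chi\rangle\ge c^2$ by the Cauchy--Schwarz inequality. The
spectral measure of $\chi$ has mass at most one and $t$ is even, so H\"older's
inequality gives $\langle\chi,Q^t\chi\rangle\ge c^t$. We replace the factor
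$Qy$ by $Q^t\chi$, which is still bounded by $1$. After at most $k$
replacements, we have functions $\chi_l$ bounded by $1$ and a constant $c_1>0$
such that
\[
\Big|\mathcal B\Big(\prod_{l\le a}Q^t\chi_l,
\prod_{a<l\le a+b}Q^t\chi_l\Big)\Big|\ge c_1.
\]
Let $\psi_v=(\sqrt{w_z}K_{t/2}(v,z))_{z\in P}$. For the Euclidean product, we
have $\psi_v\cdot\psi_{v'}=K_t(v,v')$ and
$Q^t\chi_l(v)=\psi_v\cdot(\sqrt w\,Q^{t/2}\chi_l)$. The last vector has squared
norm at most $w(P)$. By the Cauchy--Schwarz inequality in the tensor product,
\begin{align*}
c_1^2&\le w(P)^{a+b}\,\Big\|\sum_{(i,j)\in\Gamma_P}
\frac{\one_S(i,j)-p}{w(P)}\,\psi_i^{\otimes a}\otimes\psi_j^{\otimes b}
\Big\|^2\\
&=\big(\Lambda_*w(P)\big)^{a+b}\sum_{e\in\Gamma_P}
\frac{\one_S(e)-p}{w(P)}\cdot\frac{\Delta(\phi_{e,a,b})}{w(P)}.
\end{align*}
Here $\Delta(\phi)=\sum_{x\in\Gamma_P}(\one_S(x)-p)\phi(x)$ and, for
$e=(i',j')$,
\[
\phi_{e,a,b}(i,j)=\Big(\frac{K_t(i,i')}{\Lambda_*}\Big)^a
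\Big(\frac{K_t(j,j')}{\Lambda_*}\Big)^b\in[0,1].
\]
Since $P$ is good,
$(\Lambda_*w(P))^{a+b}\le(48m^{2\alpha})^k=48^km^{\nu/5}$.
By~\eqref{eq:mass}, there is an edge $e$ such that
$|\Delta(\phi_{e,a,b})|\ge cm^{-\nu/5}w(P)$.

Define $\widetilde\phi_{e,a,b}$ in the same way from $\widetilde K_t$,
truncated to $[0,\Lambda_*]$. By~\eqref{eq:est} and~\eqref{eq:mass}, this
changes $\Delta(\phi_{e,a,b})$ by at most $km^{-\nu/3}w(P)$, which is
negligible. For every component $P$, good or not, let $\mathcal F_P$ consist of
the empty set and of the sets $\{\widetilde\phi_{e,a,b}>x\}\subset\Gamma_P$,
for $e\in\Gamma_P$, $a\le k_1$, $b\le k_2$ and $x\in[0,1]$. This list is known
and contains at most $Cm^4$ distinct sets. As
$\Delta(\widetilde\phi)=\int_0^1\Delta(\{\widetilde\phi>x\})dx$,
\begin{equation}\label{eq:list}
\max_{F\in\mathcal F_P}|\Delta(F)|\ge cm^{-\nu/5}N_P
\qquad\text{for every good }P.
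\end{equation}

\emph{Step 6: selection.} W.o.p., a new view estimates $\Delta(F)$, for all $P$
and all $F\in\mathcal F_P$, with an error at most
\[
m^{\nu/10}\sigma\sqrt{N_P/p}\le m^{\nu/10}\frac\sigma{pD}N_P
\le2m^{-2\nu/5}N_P.
\]
Let $F_P^+$ maximize and $F_P^-$ minimize this estimate over $\mathcal F_P$.
Our last two subsets are $F^\pm=\bigcup_PF_P^\pm$. Since
$\emptyset\in\mathcal F_P$, \eqref{eq:good} and~\eqref{eq:list} give
\[
\Delta(F^+)-\Delta(F^-)\ge cm^{-\nu/5}N-8m^{-2\nu/5}N\ge2m^{-\nu/2}p|G|.
\]
So one of them satisfies (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disc}]
Assume first that $p\le p_0$. Apply Lemma~\ref{le:step} with $(G,U)=(E,m^2)$.
As long as (ii) holds, which can be checked, apply it again with
$(G',Um^{-\alpha})$. A non-empty graph has a component with at least one edge,
so there are at most $2/\alpha+1\le3/\alpha$ applications. Throughout,
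$|G|\ge\beta^{-9/\alpha}|E|=m^{-\nu/2}|E|$, so the hypothesis of the lemma is
preserved. At the last application, (i) holds w.o.p., and gives
$|\Delta(F)|\ge m^{-\nu}p|E|$.

Assume now that $p>p_0$. Alon and Naor~\cite{AN} give a deterministic
polynomial-time algorithm that finds, in a real matrix, a rectangle whose sum
is maximal in absolute value up to an absolute constant factor. Apply it to a
view minus $p$, extended by zero outside $E$. Return $E$ and its intersection
$F$ with this rectangle. If $|\Delta(E)|\ge p|E|/2$, we are done. Otherwise
$|S|\ge p|E|/2$, and one of the $q$ rectangles has discrepancy at least
$p_0|E|/(4q)$. By a union bound over the $2^m$ rectangles, w.o.p., the noise
changes the sum over each of them by at most
$2\sigma\sqrt{m|E|}\le2m^{-\nu/2}|E|$. Hence $|\Delta(F)|\ge c|E|$.

Apart from the algorithm of~\cite{AN}, we have only used a bounded number of
matrix products, greedy deletions, and sums over lists of $Cm^4$ sets. This
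gives the running time. If a greedy step is impossible, which happens only
outside the events considered above, we stop and return the subsets already
computed.
\end{proof}

\subsection{Proof of the result in Subsection~\ref{sec:obs}}\label{sec:p2}

\begin{proof}[Proof of Theorem~\ref{th:denoise}]
For bounded $m$, the bound is trivial. We work on the event where all the calls
to Proposition~\ref{prop:disc} succeed and all the estimates $\widehat\Delta$
are within $\kappa$ of their mean. There are at most $T(2T+1)\le m$ calls, as
$\nu<1/6$. So, by~\eqref{eq:hyper}, this event fails with probability at most
$2m^{-3}$, which adds at most one to the expected number of errors. The bound
on the number of calls also gives the running time.

Let $\mathcal L=\sum_{x\in E}\log(1+e^{-M_x\Phi_x})$. The number of errors is
at most $\mathcal L/\log2$. For $x\in E_y$, in terms of $z=-\sign(y)\Phi_x$,
the summand is $\log(1+e^z)-z\one_{S_y}(x)$. Its derivative at the current
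point $z=-|y|$ is $p_y-\one_{S_y}(x)$. Within distance $\gamma$ of this point,
its second derivative is at most $2p_y$. When an update is made, $\Delta(F_y)$
has the sign of its estimate, and
$|\Delta(F_y)|\ge2\gamma p_y|E_y|+\kappa$. So this update decreases
$\mathcal L$ by at least
\begin{equation}\label{eq:descent}
\gamma|\Delta(F_y)|-\gamma^2p_y|F_y|\ge\gamma|\Delta(F_y)|/2.
\end{equation}
For $y\ne0$, an update increases $|\Phi|$ only if
$\Delta(F_y)\le-\kappa\le-1$. This forces $p_ym^2\ge1$, hence $|y|\le2\log m$.
Thus $|\Phi|\le3\log m$ at all times, and there are at most
$7\gamma^{-1}\log m$ levels. Moreover, with $N_y=|S_y|+p_y|E_y|$,
\[
\mathcal L\le\sum_y\big(e^{-|y|}|E_y|+|y||S_y|\big)\le3\log m\sum_yN_y.
\]

Consider a level such that $N_y\ge3\Theta$, and let $D_y$ be the maximum of
$|\Delta|$ in its list. Then
\[
D_y\ge4\gamma\max\{p_y|E_y|,N_y/3\}\ge4\gamma\Theta\ge8\kappa.
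\]
Indeed, if $p_y|E_y|\ge N_y/3$, the first inequality is
Proposition~\ref{prop:disc}. Otherwise, it follows from
$\Delta(E_y)=N_y-2p_y|E_y|\ge N_y/3$. So
$|\widehat\Delta(F_y)|\ge D_y-\kappa\ge D_y/2+2\kappa$, and the update is made.
Since $|\Delta(F_y)|\ge D_y-2\kappa\ge D_y/2$, the
decrease~\eqref{eq:descent} is at least $\gamma^2N_y/3$. Summing over the
levels, one round decreases $\mathcal L$ by at least
\[
\frac{\gamma^2}3\Big(\frac{\mathcal L}{3\log m}
-\frac{21\Theta\log m}\gamma\Big).
\]
Initially $\mathcal L\le m^2$. After $T$ rounds,
\[
\mathcal L\le m^2\exp\Big(-\frac{\gamma^2T}{9\log m}\Big)
+\frac{63\Theta\log^2m}\gamma\le C\sigma^2m^{1+5\nu}\log^5m
\le C'\sigma^2m^{1+\delta}.\qedhere
\]
\end{proof}

\subsection{Proofs of the results in Subsection~\ref{sec:theo}}

The two lemmas below show that each family contains a good candidate.

\begin{lemma}\label{le:first}
Under the assumptions of Theorem~\ref{th:main}(a), if the blocks are not empty,
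then with probability at least $1-\epsilon/2$ the first family contains a
matrix $M$ such that
\[
R(M)-\Rb\le\mathcal C_{r,\delta}\frac{m^{1+\delta}\log(1/\epsilon)}{nh}.
\]
\end{lemma}

\begin{proof}
In this proof, $C$ depends on $r$ and $\delta$. Let $n'$ be the size of a
block. Assume first that $(h_+,h_-)$ is a point $(a_+,a_-)$ of the grid. After
the transformation~\eqref{eq:sym}, a label at $x$ has mean $gM^B_x$. We analyze
the cleaning of $n'+1$ such observations, conditionally on their positions. We
count each error as many times as its position is observed.

The votes $\overline Y_x$, $x\in E_l$, are independent with mean $b_lM^B_x$.
Let $y_l=g^23^l$. By Hoeffding's inequality, a vote is wrong with probability
at most $e^{-y_l/2}$. So the sets $E_l$ on which the votes are returned
contribute, in expectation, at most
\[
\frac{3m^2}{g^2}\sum_{l:\ y_l\notin[m^{-2},8\log m]}y_le^{-y_l/2}
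\le\frac C{g^2}.
\]

Consider one of the $O(\log m)$ other values of $l$. Writing $3^l=2j+1$, the
derivative of $b_l$ with respect to $g$ is
$(2j+1)\binom{2j}j4^{-j}(1-g^2)^j$. It is at least $c3^{l/2}$ for
$g\le3^{-l/2}$, with $c$ absolute. Hence $b_l^2\ge c^2\min(1,y_l)$. If
$Z\sim\mathcal N(M^B_x,\sigma_l^2)$, the law of $|Z|$ does not depend on
$M^B_x$, and the conditional mean of $\sign Z$ given $|Z|$ is
$M^B_x\tanh(|Z|/\sigma_l^2)$. The rule~\eqref{eq:gauss} produces this
conditional mean whenever $|Z_x|\le b_l\sigma_l^2=4\sigma_l\sqrt{\log m}$,
which fails with probability at most $2m^{-4}$. So $(Z_x)_{x\in E_l}$ is within
$2m^{-2}$, in total variation, of the model of Theorem~\ref{th:denoise}. The
expected contribution of $E_l$ is then at most
\[
3^{l+1}\big(C\sigma_l^2m^{1+\delta/2}+2\big)\le
C'g^{-2}m^{1+\delta/2}\log^2m.
\]
In total, the expected count is at most $Cm^{1+\delta}/g^2$.

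We now use a leave-one-out argument, as in~\cite{HLW}. The cleaning does not
depend on the order of the sample. So it errs at the last position with
probability at most $Cm^{1+\delta}/(n'g^2)$. Given all the rest, each value of
the last label has probability at least $1/4$, because $g\le1/2$. Replacing
this label by a uniform sign at most doubles the probability of error. Thus the
candidate $M$ satisfies $\E\mu(M\ne M^B)\le2Cm^{1+\delta}/(n'g^2)$ and, with
probability at least $3/4$,
\begin{equation}\label{eq:loo}
\mu(M\ne M^B)\le8Cm^{1+\delta}/(n'g^2).
\end{equation}

In general, let $a_\pm$ be $h_\pm$ rounded up to the grid. This changes the law
of a block by at most $1/8$ in total variation, so~\eqref{eq:loo} still holds
with probability at least $1/2$. It holds for at least one block with
probability at least $1-\epsilon/2$. We conclude with~\eqref{eq:excess}, using
$|\eta|\le4g$, $g\ge h/2$ and $n'\ge cn/\log(1/\epsilon)$.
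\end{proof}

\begin{lemma}\label{le:second}
Let $\varrho=\rank(M^B)$. For each $\tau$, with probability at least
$1-\epsilon/2$, the corresponding candidate $M$ of the second family satisfies,
with $C$ absolute,
\[
R(M)-\Rb\le C\tau\Rb+C\,\frac{\varrho m+\log(1/\epsilon)}{\tau n}.
\]
\end{lemma}

\begin{proof}
The entries of a sign matrix of rank $\varrho$ can be written as
$\sqrt\varrho\,a_i\cdot b_j$, with vectors $a_i,b_j$ of norm at most
one~\cite{LMSS}. For $M^B$, the Gram matrix $W^*$ of these vectors is in
$\mathcal W$, and $u_k(W^*)=\one(Y_k\ne M^B_{X_k})$.

On $\mathcal W$, the function $-\log\det(I+W)$ takes values in $[-m,0]$. With
$A=I+W$, its second derivative in a symmetric direction $H$ is
\[
\|A^{-1/2}HA^{-1/2}\|_F^2\ge\max_{v,v'}\frac{H_{vv'}^2}{A_{vv}A_{v'v'}}
\ge\frac{\|H\|_{\max}^2}4.
\]
Follow-the-regularized-leader, with an $a$-strongly convex regularizer of range
$B$ and $N$ convex $L$-Lipschitz losses, has regret at most $B+NL^2/a$
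(\cite{SS}, Theorem~2.11). We apply this for the norm $\|\cdot\|_{\max}$, on
the rounds where $u_k(W_k)>\tau$. Here $B\le\varrho m/\tau$,
$a=\varrho/(4\tau)$ and $L^2=\varrho/4$, so that
\[
\sum_{k\le n_1}\big(u_k(W_k)-\tau\big)_+\le\sum_{k\le n_1}u_k(W^*)
+\varrho m/\tau.
\]
The loss $l_k=(1-Y_kf_k(X_k))/2\in[0,1]$ is at most
$(u_k(W_k)-\tau)_+/(1-2\tau)$. Any variable $\xi\in[0,1]$ satisfies
$\E e^{\pm\tau\xi}\le\exp[(\pm\tau+\tau^2)\E\xi]$. Apply this conditionally on
the past and use Markov's inequality. With probability at least
$1-\epsilon/2$,
\[
(1-\tau)n_1\E_{X,Y}\frac{1-Y\overline f(X)}2\le\sum_kl_k
+\frac{\log(4/\epsilon)}\tau,\qquad
\sum_ku_k(W^*)\le(1+\tau)n_1\Rb+\frac{\log(4/\epsilon)}\tau.
\]
It remains to combine these inequalities, using $\tau\le1/4$, and to note that
\[
\E_{X,Y}\frac{1-Y\overline f(X)}2-\Rb
=\E_X\Big[|\eta(X)|\frac{1-M^B_X\overline f(X)}2\Big]
\ge\frac{R(\sign\overline f)-\Rb}2.\qedhere
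\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
There are at most $K=16n^3+mn$ candidates. Each of them requires polynomially
many calls to Algorithm~\ref{algo} or to a convex solver, with an absolute
exponent. This gives the running time.

Let $\mathcal E(M)=R(M)-\Rb$, and let $\widehat{\mathcal E}(M)$ be the
difference between the error rates of $M$ and $M^B$ on the second half of the
sample. By Bernstein's inequality and a union bound, with probability at least
$1-\epsilon/2$, for all the candidates and all $u\in(0,1]$,
\begin{equation}\label{eq:valid}
|\widehat{\mathcal E}(M)-\mathcal E(M)|\le u\,\mu(M\ne M^B)
+\frac{4\log(4K/\epsilon)}{un}.
\end{equation}

In case (a), $\mu(M\ne M^B)\le\mathcal E(M)/h$. As $\widehat M$ minimizes
$\widehat{\mathcal E}$, taking $u=h/2$ in~\eqref{eq:valid} gives
\[
\mathcal E(\widehat M)\le3\min_M\mathcal E(M)
+\frac{32\log(4K/\epsilon)}{nh},
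\]
where the minimum is over the candidates. We conclude with
Lemma~\ref{le:first}. If the blocks are empty, the claimed bound exceeds one.

In case (b), $\mu(M\ne M^B)\le2\Rb+\mathcal E(M)$. Taking $u=s/2$ gives
\[
\mathcal E(\widehat M)\le3\min_M\mathcal E(M)+4s\Rb
+\frac{32\log(4K/\epsilon)}{ns}.
\]
If $s\ge1/n$, Lemma~\ref{le:second} with $\tau=1/(4\lceil1/s\rceil)$ yields (b)
with $1+Cs$ in place of $1+s$. This inequality is trivial for $s<1/n$. We
conclude by replacing $s$ by $s/C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\mu$ give mass $a=1/(4nh^2)$ to each position $(i,1)$, $i\ge2$, and the
remaining mass to $(1,1)$. Let $M^B_{ij}=\omega_i$, with independent uniform
signs $\omega_i$, and let $\eta=hM^B$. Changing one $\omega_i$, $i\ge2$, moves
the law of the sample by a squared Hellinger distance at most
$2na(1-\sqrt{1-h^2})\le1/2$, hence by at most $2^{-1/2}$ in total variation. So
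any estimator is wrong at $(i,1)$ with probability at least
$(1-2^{-1/2})/2\ge1/8$, on average over $\omega$. By~\eqref{eq:excess}, its
average excess risk is at least $(m_1-1)ah/8$.
\end{proof}

\end{document}
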